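# Direction-Free Priors Can Dictate Causal Directions: A Sharp Threshold for Edge Modulation

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic Edge Modulation (PEM) learns a linear Bayesian network from data and a symmetric prior on pairs of variables. The prior states no directions, yet it affects the scores that determine the causal ordering. We ask how many samples are needed before no choice of prior can make that ordering wrong. We focus on *truthful* priors, which never doubt a real dependence. For $p$ variables, a spectral cap $B_0$ and a sufficiently narrow spike, the answer is of order $p\min\{B_0,\sqrt p\}$ over well-conditioned networks with local dependence. Without the cap, correct prior information can therefore overturn the ordering until $n\asymp p^{3/2}$, although the inverse sample covariance is accurate once $n\gg p$. Below this threshold the prior controls $\Theta(p^3/n^2)$ scores, and it can impose any ordering on a separated block of that size. For a spike at the noise level, with the cap at its largest recommended order, the threshold is $p^{4/3}$ up to logarithms. The upper bounds hold simultaneously for all local minimizers of the nonconvex objective.

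## 1 INTRODUCTION

Prior knowledge about a causal system often says which variables are related without saying which is the cause. Hwang et al. [2026] build such knowledge into the backward procedure of Ghoshal and Honorio [2018] for linear Bayesian networks (LBNs). Their method, PEM, gives each unordered pair an inclusion strength, fits a precision matrix under a spike-and-slab prior, and removes the variable with the smallest diagonal entry. They observe that shrinking off-diagonal entries also moves the diagonal, and they argue that this coupling can stabilize the ordering.

The same coupling lets a prior without directions choose directions. Two analysts may hold the same data, make only correct statements about conditional independence, and still report opposite arrows. Experiments with randomly corrupted priors do not measure this effect. We therefore ask: **at what sample size do the data guarantee a valid causal ordering, whichever truthful prior is used?**

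A natural guess is $n\asymp p$. At that size the sample covariance is accurate in spectral norm, and so is every regression on every subset of variables. The usual Frobenius-norm analysis of log-determinant estimators gives only $n\gtrsim p^2$ when applied to all priors [Rothman et al., 2008, Zhou et al., 2011]. We show that the answer lies between the two and depends on the spectral cap (Table 1).

Table 1: Sample size at which every truthful prior yields a valid ordering, in the worst case over Assumptions 1 and 2.

| Spike slope $\lambda_0$ | Spectral cap $B_0$ | Threshold | Upper and lower bounds match up to |
|---|---|---|---|
| $\gtrsim\sqrt{p/n}$, or hard zeros | none | $p^{3/2}$ | constants |
| $\gtrsim\sqrt{p/n}$, or hard zeros | above a constant | $p\min\{B_0,\sqrt p\}$ | constants |
| $\asymp\sqrt{\log p/n}$ | $\asymp\lambda_0^{-1/2}$ | $p^{4/3}$ | logarithms |

We make three contributions.

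- **Stability over all priors at once.** One inequality controls the ordering scores for every truthful prior and every local minimizer, with no incoherence condition. For a moderate spike it covers wrong priors too.
- **Matching manipulation results.** In every well-conditioned Gaussian LBN of bounded degree, and without the cap, a truthful 0/1 prior can inflate any chosen set of order $p^3/n^2$ scores. When those variables form a separated block, it can impose each of their orderings.
- **A statistical role for the spectral cap.** The cap was introduced for optimization. We show that it sets the factor by which the required sample size exceeds $p$.

## 2 BACKGROUND

**Linear Bayesian Network.** Let $X=BX+\epsilon$, where $B$ is supported on a directed acyclic graph $G$ with nodes $V=\{1,\dots,p\}$ and the errors are independent and centered. Write $\Sigma=\mathrm{Cov}(X)$ and $\Omega=\Sigma^{-1}$. From $n$ independent samples we form $\widehat\Sigma=n^{-1}\sum_iX^{(i)}X^{(i)\top}$.

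The moralized graph joins each node to its parents, children and co-parents. We denote its maximum degree by $d_M$ and its distance by $\mathrm{dist}$. A set $T$ is *ancestral* if it contains the parents of its members. For such $T$, the off-diagonal entries of $\Omega^T=(\Sigma_{T,T})^{-1}$ vanish outside the moralized graph. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm.

**PEM-MAP Estimator.** Let $\eta_{j,k}=\eta_{k,j}\in[0,1]$ be inclusion strengths, $\nu_1>\nu_0$ the slab and spike scales, and $\tau$ a diagonal rate. On an active set $T$, PEM minimizes

$$\frac n2\{\mathrm{tr}(\widehat\Sigma_{T,T}\Theta)-\log\det\Theta\}+\tau\,\mathrm{tr}\,\Theta-\sum_{j<k}\log\Big(\frac{\eta_{j,k}}{2\nu_1}e^{-|\Theta_{j,k}|/\nu_1}+\frac{1-\eta_{j,k}}{2\nu_0}e^{-|\Theta_{j,k}|/\nu_0}\Big)\tag{1}$$

over $0\prec\Theta\preceq B_0I$. The penalty and the cap come from Gan et al. [2019]. Both they and Hwang et al. [2026] require $B_0<\sqrt{2n\nu_0}$ in their theory.

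**Backward Elimination.** The *score* of node $j$ is the $j$th diagonal entry of the fitted matrix $\widehat\Omega^T$. Starting from $T=V$, the procedure removes a node of smallest score and refits with the same prior. The ordering is *valid* if each removed node is a sink of the remaining graph. A pair with $\eta_{j,k}=1$ is always reported as an edge, directed into whichever endpoint is removed first.

## 3 PRIOR SENSITIVITY OF THE ORDERING

**Truthful Priors.** A prior is *truthful* if $\eta_{j,k}=1$ on every edge of the moralized graph. Every pair that it doubts then has zero partial correlation. A prior is *binary* if all its strengths are 0 or 1.

We fix the data and let the prior range over a class, as in global sensitivity analysis [Leamer, 1983, Berger, 1994]. Our upper bound therefore covers priors chosen after seeing the data, and our lower bounds use such priors.

**Reduction to Edge Weights.** Define

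$$\lambda_0=\frac1{n\nu_0},\qquad \lambda_1=\frac{\max\{1/\nu_1,\,2\tau\}}n .$$

Throughout we assume $\lambda_1\le1/n$. This includes the experimental values $\nu_1=1$ and $\tau=10^{-4}$ of Hwang et al. [2026].

Each off-diagonal penalty in (1) is concave in $|\Theta_{j,k}|$, with slope between $1/\nu_1$ and $1/\nu_0$. Replacing it by its tangent at a local minimizer gives a convex majorant that touches (1) at that point [cf. Zou and Li, 2008]. Hence every local minimizer of (1) solves

$$\min_{0\prec\Theta\preceq B_0I}\ \mathrm{tr}(\widehat\Sigma_{T,T}\Theta)-\log\det\Theta+\sum_{j,k}\lambda_{j,k}|\Theta_{j,k}|\tag{2}$$

for some weights with $0\le\lambda_{j,k}\le\lambda_0$ off the diagonal. The weights are at most $\lambda_1$ on the diagonal and wherever $\eta_{j,k}=1$.

For a binary prior, (1) is itself of the form (2), with weight $\lambda_0$ wherever $\eta_{j,k}=0$, so its minimizer is unique. We allow $\lambda_0=\infty$, $\lambda_1=0$ and $B_0=\infty$. Taken together, these limits give maximum likelihood on the prior graph [Dempster, 1972].

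**Source of the Exponent.** Regress $X_a$ on its true neighbors, an irrelevant variable $X_j$, and some other irrelevant variables. Every such regression is correctly specified. Nevertheless, a suitable choice of the other variables moves the coefficient of $X_j$ from zero to order $p/n$.

This error is negligible in one regression. The joint fit, however, adds the squares of these coefficients to the score of $j$. With order $p$ regressions the total is $p^3/n^2$. The next section makes this precise and shows that no other prior does better.

## 4 HIGH-DIMENSIONAL THRESHOLDS

**Assumption 1 (Conditioning and Gap)**

*(i) The eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$, $d_M$ is bounded, and $B_0\ge2\kappa$.*

*(ii) For every ancestral $T$ and every $j\in T$ with a child in $T$, $\ \Omega^T_{j,j}\ge\min_{i\in T}\Omega^T_{i,i}+\tau_{\min}$, where $\tau_{\min}>0$.*

Condition (ii) follows from the gap condition of Hwang et al. [2026] when the latter is imposed along every topological ordering. It holds for equal error variances and edge weights bounded away from zero.

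**Assumption 2 (Locality)** *There are constants $\mu,\rho>0$ such that, for every ancestral $T$ and every $j\in T$,*

$$\sum_{k\in V}e^{-2\mu\,\mathrm{dist}(j,k)}\le\rho,\qquad (e^\mu-1)\sum_{k\in T\setminus\{j\}}|\Omega^T_{j,k}|\le\frac1{4\kappa^3}.$$

Given Assumption 1(i), locality holds whenever balls in the moralized graph grow polynomially, as in chains, banded models and lattices. Indeed, the second sum is at most $d_M\kappa$, so a small $\mu$ suffices. Locality also holds on any graph of bounded degree with sufficiently small edge weights, by taking $e^{2\mu}=2d_M$.

Below, $c$ and $C$ denote positive constants that depend only on the constants in the hypotheses. They never depend on $n$, $p$, $B_0$ or the prior.

**Theorem 4.1 (Uniform Stability)** *Suppose that Assumptions 1(i) and 2 hold, the standardized errors are uniformly sub-Gaussian, and $n\ge Cp$. With probability at least $1-2e^{-p}$, the following holds simultaneously for every truthful prior, ancestral set $T$, local minimizer $\widehat\Omega^T$ of (1), and set $J\subseteq T$:*

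$$\sum_{j\in J}\frac{(\widehat\Omega^T_{j,j}-\Omega^T_{j,j})^2}{\widehat\Omega^T_{j,j}}\ \le\ C\,\frac pn\,\min\Big\{B_0|J|,\ |J|+\frac{p^2}n\Big\}.\tag{3}$$

*If Assumption 1(ii) also holds and*

$$n\ge Cp\min\{B_0,\sqrt p\},$$

*then on the same event every truthful prior yields a valid ordering. If $\lambda_0\le L\sqrt{p/n}$ for a constant $L$, both conclusions hold for all priors, truthful or not.*

For fixed $t>0$ and $n\ge C_tp$, inequality (3) implies that a prior can move at most $C_tp^3/n^2$ scores by $t$ or more. The next theorem attains this count. It does not need locality, and it applies to each model individually.

**Theorem 4.2 (Manipulation by Truthful Priors)** *Consider any Gaussian LBN satisfying Assumption 1(i). Let $n\ge Cp$ and $\lambda_0\ge C\sqrt{p/n}$. Fix a set $J$ of $k$ nodes, where*

$$1\le k\le c\,\frac pn\min\Big\{B_0,\frac{p^2}n\Big\}.\tag{4}$$

*The following hold with probability tending to one as $p\to\infty$.*

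*(i) Under some truthful binary prior, every node of $J$ has first-step score at least $3\kappa$, and the first node removed lies outside $J$. In particular, the ordering is invalid if $J$ contains all sinks.*

*(ii) Suppose also that $n\ge p\log p$, that $\lambda_1\le1/(kn)$, and that $J$ is separated: for a constant $g>0$,*

$$\max_{j\in J}\Omega_{j,j}+g\le\min_{i\notin J}\big[(\Sigma_{J^c,J^c})^{-1}\big]_{i,i}.$$

*Then, for every enumeration $j_1,\dots,j_k$ of $J$, some truthful binary prior makes the procedure begin by removing $j_1,\dots,j_k$ in that order.*

The equal-variance chain $X_{j+1}=\beta X_j+\epsilon_{j+1}$ with $0<|\beta|<1$ satisfies both assumptions and has one sink. For it, part (i) applies whenever $Cp\le n\le cp\min\{B_0,\sqrt p\}$. Thus the sample size in Theorem 4.1 is optimal up to a constant.

If the last $k$ errors of the chain have a sufficiently large common variance, those nodes form a separated block. Part (ii) then gives each of the $2^{k-1}$ orientations of that segment from the same data.

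The next result treats a spike at the entrywise noise level.

**Theorem 4.3 (Noise-Level Spike)** *There is a Gaussian LBN with the single edge $1\to2$, satisfying Assumptions 1 and 2 with absolute constants, with the following property. Suppose that $\lambda_0\ge C\sqrt{\log p/n}$ and*

$$p\log p\le n\le\frac{c\,p\min\{B_0,p^{1/3}\}}{\log p}.$$

*Then, with probability tending to one, some truthful binary prior makes PEM report $2\to1$.*

Take $\lambda_0=C\sqrt{\log p/n}$ and $B_0=\sqrt{n\nu_0}$, a cap of the largest order permitted by Gan et al. [2019]. Then $B_0\asymp(n/\log p)^{1/4}$, and Theorems 4.1 and 4.3 both place the threshold at $p^{4/3}$, up to logarithms.

**Consequence for Covariance Selection.** Under Assumptions 1(i) and 2, consider the Gaussian maximum likelihood estimators on all graphs that contain the moralized graph. Their largest entrywise error tends to zero in probability if $n/p^{3/2}\to\infty$, by (7) and (8) below. It exceeds $2\kappa$ with high probability if $Cp\le n\le cp^{3/2}$, by Theorem 4.2(i). So $p^{3/2}$ is also the threshold for consistency after arbitrary selection among correct graphical models.

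**Cost of Coupling.** For a truthful binary prior, one could instead score $j$ by the inverse residual variance of its regression on its active prior neighbors. This score lies between those obtained from the true neighbors and from all active variables. It is therefore uniformly accurate once $n\gg p$. The extra factor $\min\{B_0,\sqrt p\}$ is due entirely to the joint fit.

## 5 CONCLUSION

A prior that contains no directions and doubts no real dependence can still decide causal directions, at sample sizes polynomially larger than the dimension. We determined when this stops. Keeping the spectral cap at constant order restores the threshold $n\asymp p$.

Three cases are not settled here. Without locality, our proof gives only the sufficient condition $n\ge Cp^2$. With a noise-level spike and no cap, the exponent lies between $4/3$ and $3/2$. Finally, the experimental spike of Hwang et al. [2026], $\lambda_0=2/\sqrt n$, is covered by Theorem 4.1 but misses the range of Theorem 4.3 by a factor of order $\sqrt{\log p}$.

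## References

J. O. Berger. An overview of robust Bayesian analysis. *Test*, 3:5–124, 1994.

R. Berk, L. Brown, A. Buja, K. Zhang, and L. Zhao. Valid post-selection inference. *Annals of Statistics*, 41:802–837, 2013.

J.-M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Communications in Mathematical Physics*, 34:251–270, 1973.

A. P. Dempster. Covariance selection. *Biometrics*, 28:157–175, 1972.

L. Gan, N. N. Narisetty, and F. Liang. Bayesian regularization for graphical models with unequal shrinkage. *Journal of the American Statistical Association*, 114:1218–1231, 2019.

A. Ghoshal and J. Honorio. Learning linear structural equation models in polynomial time and sample complexity. In *AISTATS*, PMLR 84:1466–1475, 2018.

S. Hwang, K. Lee, S. Oh, and G. Park. Probabilistic edge modulation for high-dimensional causal discovery. In *UAI*, PMLR 337:2314–2335, 2026.

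A. K. Kuchibhotla, L. D. Brown, A. Buja, E. I. George, and L. Zhao. Uniform-in-submodel bounds for linear regression in a model-free framework. *Econometric Theory*, 39, 2023.

S. L. Lauritzen. *Graphical Models*. Oxford University Press, 1996.

E. E. Leamer. Let's take the con out of econometrics. *American Economic Review*, 73:31–43, 1983.

P.-L. Loh and M. J. Wainwright. Support recovery without incoherence: A case for nonconvex regularization. *Annals of Statistics*, 45:2455–2482, 2017.

P. Massart. *Concentration Inequalities and Model Selection*. Springer, 2007.

P. Ravikumar, M. J. Wainwright, G. Raskutti, and B. Yu. High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. *Electronic Journal of Statistics*, 5:935–980, 2011.

A. J. Rothman, P. J. Bickel, E. Levina, and J. Zhu. Sparse permutation invariant covariance estimation. *Electronic Journal of Statistics*, 2:494–515, 2008.

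M. Scutari, N. Sato, S. Kawano, R. Yamaguchi, and S. Imoto. A causal energy prior for learning directed acyclic graphs. arXiv:2611.33225, 2026.

X. Shan and D. Zhou. PRCD-MAP: Learning how much to trust imperfect priors in causal discovery. arXiv:2605.01669, 2026.

S. Sundararaman et al. Guide, not bind: Why defeasible priors fail in augmented Lagrangian causal discovery. arXiv:2609.03442, 2026.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

S. Zhou, P. Rütimann, M. Xu, and P. Bühlmann. High-dimensional covariance estimation based on Gaussian graphical models. *Journal of Machine Learning Research*, 12:2975–3026, 2011.

H. Zou and R. Li. One-step sparse estimates in nonconcave penalized likelihood models. *Annals of Statistics*, 36:1509–1533, 2008.

# Supplementary Material

## A EXISTING RESULTS AND TOOLS

Entrywise guarantees for log-determinant estimators concern a specified penalty and bound the inverse Hessian on the true support [Ravikumar et al., 2011, Loh and Wainwright, 2017]. The consistency theorem of Hwang et al. [2026] restricts the inclusion strengths both on and off that support. Frobenius-norm guarantees require the sample size to exceed the number of fitted parameters [Rothman et al., 2008, Zhou et al., 2011], which here can be of order $p^2$. Recent work on imperfect causal priors studies priors that contain mistakes [Shan and Zhou, 2026, Sundararaman et al., 2026, Scutari et al., 2026]. We know of no earlier sharp threshold that is uniform over edge-specific penalties.

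The closest ideas come from regression. Choosing controls to move one coefficient is the subject of extreme bounds analysis [Leamer, 1983] and of post-selection inference [Berk et al., 2013]. Kuchibhotla et al. [2023] give error bounds that are uniform over submodels. Our lower bounds accumulate this selection effect through the classical formula for decomposable models [Lauritzen, 1996]. Our upper bound localizes an optimality condition with the exponential weights of Combes and Thomas [1973].

Besides the Bernstein and Chernoff inequalities, we use three standard facts.

- **(F1)** For $n\ge q$ independent copies of a centered sub-Gaussian vector in $\mathbb R^q$ with bounded sub-Gaussian norm, $\|\widehat\Sigma-\Sigma\|\le C\sqrt{q/n}$ with probability at least $1-2e^{-q}$ [Vershynin, 2018, Chapter 4].
- **(F2)** Suppose $N$ jointly Gaussian centered variables have pairwise $L^2$ distances at least $\delta$ and variances at most $v$. Their maximum has mean at least $c\delta\sqrt{\log N}$ (Sudakov). It falls $t$ below its mean with probability at most $2e^{-ct^2/v}$ [Vershynin, 2018, Chapters 5 and 7].
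- **(F3)** A set of size $m$ has at least $e^{m/8}$ subsets whose pairwise symmetric differences have size at least $m/4$ [Massart, 2007, Lemma 4.7].

## B PROOF FOR THEOREM 4.1

We work on the event in (F1). The rest of the argument is deterministic. Fix an ancestral $T$ and drop it from the notation. Let $K$ solve (2), and put

$$W=K^{-1},\qquad\Delta=K-\Omega,\qquad D=\Delta W\Delta=K-2\Omega+\Omega W\Omega .$$

Thus $D\succeq0$ and $K\preceq D+2\kappa I$.

**Step 1: Optimality.** A small multiple of $I$ is strictly feasible. The optimality conditions for (2) therefore give

$$W=\widehat\Sigma+E+\Gamma,$$

where $|E_{j,k}|\le\lambda_{j,k}$, $E_{j,k}K_{j,k}\ge0$, $\Gamma\succeq0$ and $K\Gamma=B_0\Gamma$. If there is no cap, then $\Gamma=0$.

Write $E=E_1+E_0$, where $E_1$ is the restriction to the diagonal and the moralized graph. Under either hypothesis on the prior, the entries of $E_1$ are $O(\sqrt{p/n})$. Each of its rows has at most $d_M+1$ nonzero entries. Hence

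$$N:=\widehat\Sigma-\Sigma+E_1\quad\text{satisfies}\quad\|N\|\le\varepsilon:=C\sqrt{p/n}.$$

On the support of $E_0$ we have $\Delta_{j,k}=K_{j,k}$, so every diagonal entry of $\Delta E_0$ is nonnegative. Since $\Sigma-W=W\Delta\Sigma$,

$$D\Sigma=-\Delta(N+E_0+\Gamma).\tag{5}$$

**Step 2: Localization.** For nonempty $J$, let $\omega$ be the diagonal matrix with entries

$$\omega_i=\max\{e^{-\mu\,\mathrm{dist}(i,J)},\,p^{-1/2}\}.$$

These entries are at most one, equal one on $J$, and satisfy $\mathrm{tr}\,\omega^2\le\rho|J|+1$.

The weights of adjacent nodes have ratio at most $e^\mu$. Bounding row and column sums by Assumption 2 gives $\|\omega^{-1}\Omega\omega-\Omega\|\le1/(4\kappa^3)$. Transposing and inverting give, respectively,

$$\|\omega\Omega\omega^{-1}\|\le2\kappa\le B_0,\qquad\|\omega^{-1}\Sigma\omega-\Sigma\|\le\frac1{2\kappa}.$$

Because $\omega\Gamma\omega$ and $\omega D\omega$ are positive semidefinite, it follows that

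$$\mathrm{tr}(\omega^2\Delta\Gamma)=\mathrm{tr}\big[(B_0I-\omega\Omega\omega^{-1})\,\omega\Gamma\omega\big]\ge0,$$

$$\mathrm{tr}(\omega^2D\Sigma)=\mathrm{tr}\big[\omega D\omega\cdot\omega^{-1}\Sigma\omega\big]\ge\frac{\mathrm{tr}(\omega D\omega)}{2\kappa}.$$

Multiply (5) by $\omega^2$ and take traces. The terms with $E_0$ and $\Gamma$ can be dropped, so

$$\frac{\mathrm{tr}(\omega D\omega)}{2\kappa}\le-\mathrm{tr}(\omega\Delta N\omega)\le\|\omega\Delta W^{1/2}\|_F\,\|K^{1/2}N\omega\|_F .$$

The first factor on the right is $\{\mathrm{tr}(\omega D\omega)\}^{1/2}$. Therefore

$$\mathrm{tr}(\omega D\omega)\le4\kappa^2\,\mathrm{tr}(\omega NKN\omega)\le4\kappa^2\varepsilon^2\min\{B_0\,\mathrm{tr}\,\omega^2,\ \mathrm{tr}\,D+2\kappa\,\mathrm{tr}\,\omega^2\}.\tag{6}$$

**Step 3: Two Applications.** Inequality (6) also holds for $\omega=I$, and this case does not use Assumption 2. Since $n\ge Cp$, we may assume $8\kappa^2\varepsilon^2\le1$. Absorbing $\mathrm{tr}\,D$ into the left side yields

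$$\mathrm{tr}\,D\le16\kappa^3\varepsilon^2p\le Cp^2/n .$$

Inserting this into (6) with the localized weights gives

$$\sum_{j\in J}D_{j,j}\le C\,\frac pn\min\Big\{B_0|J|,\ |J|+\frac{p^2}n\Big\}.\tag{7}$$

Finally, $\Delta_{j,i}=\langle W^{1/2}\Delta e_j,K^{1/2}e_i\rangle$, so

$$\Delta_{j,i}^2\le D_{j,j}K_{i,i}.\tag{8}$$

Taking $i=j$ proves (3).

Now let $n\ge Cp\min\{B_0,\sqrt p\}$ with $C$ large. By (3) with $|J|=1$, every score on every ancestral set is within $\tau_{\min}/3$ of its population value. Assumption 1(ii) then forces the removed node to be a sink. The remaining set is again ancestral, and induction completes the proof. ∎

## C PROOF FOR THEOREM 4.2

### C.1 PRELIMINARIES

Partition the active set into $U$ and $A$, and choose a set $R_a\subseteq U$ for each $a\in A$. Let $H$ consist of the diagonal, all pairs in $U$, and the pairs $\{a,b\}$ with $b\in R_a$. The associated *split prior* equals one on $H$ and zero elsewhere.

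For $S\succ0$, define regression coefficients and residual variances by

$$v_a(S)=(S_{R_a,R_a})^{-1}S_{R_a,a},\qquad s_a(S)=S_{a,a}-S_{a,R_a}v_a(S).$$

Padding vectors and matrices with zeros, put

$$K(S)=(S_{U,U})^{-1}+\sum_{a\in A}\frac{(e_a-v_a)(e_a-v_a)^\top}{s_a}.\tag{9}$$

This is the precision matrix of a vector $Y$ with $\mathrm{Cov}(Y_U)=S_{U,U}$ and $Y_a$ equal to $v_a^\top Y$ plus independent noise of variance $s_a$. Its inverse $W(S)$ therefore agrees with $S$ on $H$, and

$$W_{a,b}=(Sv_a)_b\quad(b\in U),\qquad W_{a,a'}=v_a^\top Sv_{a'}\quad(a\ne a'\text{ in }A).\tag{10}$$

Call a symmetric $S$ *nearby* if every entry of $S-\widehat\Sigma$ has magnitude at most $\lambda_1$. Then $\|S-\widehat\Sigma\|\le p\lambda_1\le p/n$.

**Lemma C.1** *Suppose that every nearby $S$ has its spectrum in $[1/(2\kappa),2\kappa]$.*

*(a) Replacing $\widehat\Sigma$ by a nearby $S$ changes $s_a$ and $(S_{U,U})^{-1}$ by $O(p\lambda_1)$, and*

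$$\|v_a(S)-v_a(\widehat\Sigma)\|\le2\kappa\lambda_1\sqrt{|R_a|}\,\big(1+\|v_a(\widehat\Sigma)\|_1\big).$$

*(b) Suppose that every nearby $S$ satisfies $\|K(S)\|\le B_0$, and that $|W(S)-\widehat\Sigma|\le\lambda_0$ entrywise outside $H$. Then the PEM-MAP estimator under the split prior equals $K(S)$ for some nearby $S$.*

**Proof.** (a) The first claim follows from the Lipschitz continuity of inversion on well-conditioned matrices, since $1/s_a$ is a diagonal entry of the inverse of a principal submatrix. For the second, subtract the two sets of normal equations:

$$S_{R_a,R_a}\{v_a(S)-v_a(\widehat\Sigma)\}=\big[(S-\widehat\Sigma)(e_a-v_a(\widehat\Sigma))\big]_{R_a}.$$

(b) Minimize (2) over matrices supported on $H$, without the cap. A minimizer exists because $\widehat\Sigma\succ0$. By its optimality conditions, its inverse agrees on $H$ with a nearby $S$. Only one positive definite matrix supported on $H$ has this property, by strict convexity of $\mathrm{tr}(S\Theta)-\log\det\Theta$. So the minimizer is $K(S)$. The two hypotheses give feasibility and the remaining optimality conditions for (2). ∎

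We now specify the partition. Condition (4) implies $n\le p^{3/2}$ and $k\le cp$. Let $q=\lceil C_1n^2/p^2\rceil$, with $C_1$ chosen in Lemma C.3.

If $c$ is small, a greedy choice gives a set $A$ of $kq\le p/4$ nodes that are pairwise nonadjacent in the moralized graph and are neither in nor adjacent to $J$. Split $A$ into groups $A_j$, $j\in J$, of size $q$, and set $U=V\setminus A$.

Let $\mathrm{nb}(a)\subseteq U\setminus J$ be the neighbors of $a$ in the moralized graph. For $a\in A_j$ we use

$$R_a=\{j\}\cup\mathrm{nb}(a)\cup Q,\qquad Q\subseteq P_a:=U\setminus(J\cup\mathrm{nb}(a)),$$

or else $R_a=\mathrm{nb}(a)$. Note that $|P_a|\ge p/4$. Every such split prior is truthful.

From here on, $X_i\in\mathbb R^n$ denotes a data column. Let $v_a^0=e_a-\Omega e_a/\Omega_{a,a}$ be the population regression vector, which is supported on $\mathrm{nb}(a)$. The residual columns $\xi_a=X_a-\sum_bv^0_{a,b}X_b$ are $N(0,I/\Omega_{a,a})$. They are independent of one another and of $X_U$.

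Put $\zeta=\sqrt{\log p/n}$. With probability tending to one, (F1) holds and, for all $a\in A$ and $b\in U$,

$$|\langle X_b,\xi_a\rangle|\le Cn\zeta,\qquad\|\Pi_U\xi_a\|^2\le Cp,$$

where $\Pi_U$ projects onto the span of $X_U$. Since $n\ge Cp$, the spectral hypothesis of Lemma C.1 holds on this event.

The error $\theta_a=v_a(\widehat\Sigma)-v_a^0$ is the least squares coefficient of $\xi_a$ on $X_{R_a}$. Hence, for all choices of $R_a$ at once,

$$\|\theta_a\|\le C\min\big\{\sqrt{p/n},\ \zeta\sqrt{|R_a|}\big\}.\tag{11}$$

**Lemma C.2** *With probability tending to one, for every $j\in J$ and $a\in A_j$ there is a set $Q\subseteq P_a$ for which $\theta_{a,j}\ge c_1p/n$. The constant $c_1$ depends only on $\kappa$.*

**Proof.** Let $\gamma_Q$ and $u_Q$ be the coefficient vector and the residual in the regression of $X_j$ on $\mathrm{nb}(a)\cup Q$. Then

$$\theta_{a,j}=\langle h_Q,\xi_a\rangle,\qquad h_Q=u_Q/\|u_Q\|^2.$$

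When $\widehat\Sigma_{U,U}$ has its spectrum in $[1/(2\kappa),2\kappa]$, we have $\|u_Q\|^2\asymp n$ and

$$\|h_Q-h_{Q'}\|=\frac{\|u_Q-u_{Q'}\|}{\|u_Q\|\,\|u_{Q'}\|}\ge\frac cn\,\big\|\sqrt n\,(\gamma_Q)_{Q\setminus Q'}\big\|.\tag{12}$$

Suppose that $|Q\setminus Q'|\ge\ell:=\lceil p/32\rceil$. Condition on the columns in $U\setminus\{j\}$, assuming that their sample covariance has norm at most $2\kappa$. Then $X_j$ is Gaussian with covariance at least $I/\kappa$. So $\sqrt n\,\gamma_Q$ is Gaussian with covariance at least $I/(2\kappa^2)$, and any $\ell$ of its coordinates have joint density at most $(\kappa^2/\pi)^{\ell/2}$.

A ball of radius $\delta\sqrt\ell$ in $\mathbb R^\ell$ has volume at most $(2\pi e\delta^2)^{\ell/2}$. Hence the last norm in (12) is below $\delta\sqrt\ell$ with probability at most $(2e\kappa^2\delta^2)^{\ell/2}$. Choose $\delta=\delta(\kappa)$ so that this is at most $16^{-p}$, and take a union bound over the at most $p4^p$ triples $(a,Q,Q')$.

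By (F3), with probability tending to one, each $a$ therefore has at least $e^{p/32}$ sets $Q$ whose vectors $h_Q$ are pairwise at least $c\sqrt p/n$ apart.

Now condition on $X_U$ and apply (F2) to the variables $\langle h_Q,\xi_a\rangle$. Their maximum has mean at least $2c_1p/n$, and their variances are $O(1/n)$. So the maximum is below $c_1p/n$ with probability at most $2e^{-cp^2/n}\le2e^{-c\sqrt p}$. A union bound over $a$ finishes the proof. ∎

By (9), the group $A_j$ adds

$$I_j=\sum_{a\in A_j}\theta_{a,j}^2/s_a(\widehat\Sigma)$$

to the $j$th diagonal entry of $K(\widehat\Sigma)$. It adds nothing to the diagonal entries of the other nodes in $J$.

**Lemma C.3** *On the events above, the sets $R_a$ can be chosen so that each $I_j$ is within $C\zeta^2$ of any prescribed value in $[0,4\kappa]$.*

**Proof.** Take $C_1=8\kappa^2/c_1^2$. Since $s_a\le2\kappa$, the sets from Lemma C.2 give $I_j\ge4\kappa$. It suffices to bring each summand down to zero by steps of size $O(\zeta^2)$.

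Suppose that $|Q|=m\ge1$, and let $F=(\widehat\Sigma_{R_a,R_a})^{-1}$. Deleting $b\in Q$ changes $\theta_{a,j}$ by $-\theta_{a,b}F_{j,b}/F_{b,b}$ and increases $s_a$ by $\theta_{a,b}^2/F_{b,b}$.

By (11), $\|\theta_a\|^2\le Cm\zeta^2$. Also $\sum_bF_{j,b}^2\le4\kappa^2$ and $F_{b,b}\ge1/(2\kappa)$. Averaging over $Q$ gives a $b$ with

$$\theta_{a,b}^2/\zeta^2+mF_{j,b}^2\le C.$$

Deleting this $b$ changes $\theta_{a,j}$ by $O(\zeta/\sqrt m)$ and $s_a$ by $O(\zeta^2)$. Since $|\theta_{a,j}|\le C\min\{1,\zeta\sqrt m\}$ and $s_a\asymp1$, the summand changes by $O(\zeta^2)$.

When $Q$ is empty, the summand is $O(\zeta^2)$ by (11). Deleting $j$ from $R_a$ then makes it zero. ∎

### C.2 PROOF OF THEOREM 4.2

Choose the sets $R_a$ by Lemma C.3. Consider any active set $V\setminus J'$ with $J'\subseteq J$. The restricted prior is again split, with clique $U\setminus J'$ and neighborhoods $R_a\setminus J'$. The bound (11) still holds. For an active $j\in J$, the quantity $I_j$ does not depend on $J'$.

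**Identifying the Estimator.** By (11), $1+\|v_a(\widehat\Sigma)\|_1\le Cp/\sqrt n$. So Lemma C.1(a) gives, for every nearby $S$,

$$\|v_a(S)-v_a(\widehat\Sigma)\|\le Cn\lambda_1(p/n)^{3/2},\qquad\|v_a(S)-v_a^0\|\le C\sqrt{p/n}.\tag{13}$$

At $(\Sigma,v^0)$, the expressions in (10) equal the corresponding entries of $\Sigma$. Since $\|S-\Sigma\|\le C\sqrt{p/n}$, it follows that $|W(S)-\widehat\Sigma|\le C\sqrt{p/n}\le\lambda_0$ entrywise.

The matrix with columns $e_a-v_a^0=\Omega e_a/\Omega_{a,a}$ has norm at most $\kappa^2$. Hence (9), (13) and (4) give

$$\|K(S)\|\le C+C\sum_{a\in A}\|v_a(S)-v_a^0\|^2\le Ckn/p\le B_0 .$$

By Lemma C.1(b), the estimator equals $K(S)$ for some nearby $S$.

Since $\sqrt q\asymp n/p$ and $I_j=O(1)$, passing from $\widehat\Sigma$ to $S$ changes $I_j$ by $O(n\lambda_1\sqrt{p/n})$. The score of an active $j\in J$ is therefore

$$\big[(\widehat\Sigma_{U\setminus J',U\setminus J'})^{-1}\big]_{j,j}+I_j+O\big(n\lambda_1\sqrt{p/n}\big).\tag{14}$$

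**Part (i).** Prescribe the value $4\kappa$ for every $I_j$. Since $n\lambda_1\le1$ and $n\ge Cp$, every score in $J$ exceeds $3\kappa$. Each $a\in A$ has score $1/s_a(S)\le2\kappa$. So the first node removed is not in $J$.

**Part (ii).** Here $p/n\to0$. We use the fact that a diagonal entry of the inverse of a principal submatrix can only increase when the index set grows.

First consider $i\notin J$. In the $i$th diagonal entry of (9), shrink the clique to $U\setminus J$ and keep only the terms with $i=a$ or $i\in\mathrm{nb}(a)$. This lowers the score and leaves at most $d_M+1$ terms. By (13), each is within $o(1)$ of its population value. The population values sum to $[(\Sigma_{J^c,J^c})^{-1}]_{i,i}$. Writing $m_*=\max_{j\in J}\Omega_{j,j}$, every node outside $J$ thus has score at least $m_*+g-o(1)$.

Next, let $b_r$ be the first term of (14) for $j=j_r$ and $J'=\{j_1,\dots,j_{r-1}\}$. Then $b_r\le(\widehat\Sigma^{-1})_{j_r,j_r}\le m_*+o(1)$. Set

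$$t_r=m_*+\frac g4+\frac{rg}{4k},$$

and prescribe the value $t_r-b_r\in[0,\kappa]$ for $I_{j_r}$.

The tuning error is $o(1/k)$, because $k\zeta^2\le p^3\log p/n^3\to0$. The remainder in (14) is also $o(1/k)$, because $n\lambda_1\le1/k$.

Suppose that $j_1,\dots,j_{r-1}$ have been removed. Then $j_r$ has score $t_r+o(1/k)\le m_*+g/2+o(1)$. Each $j_s$ with $s>r$ has score at least $t_s-o(1/k)$, since its first term in (14) is at least $b_s$. Hence $j_r$ is the unique minimizer, and the claim follows by induction. ∎

## D PROOF FOR THEOREM 4.3

With a smaller spike slope, the entries in (10) must match $\widehat\Sigma$ more closely. We achieve this by giving the regressions candidate sets with small overlaps.

**Model and Prior.** With standard Gaussian errors, let

$$X_1=2\epsilon_1,\qquad X_2=X_1+2\epsilon_2,\qquad X_i=\epsilon_i\quad(i\ge3).$$

Then $\Omega_{1,1}=1/2$, $\Omega_{2,2}=1/4$, and all other diagonal entries equal one. Both assumptions hold, with $\kappa=11$ and $\tau_{\min}=1/4$.

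Write $X_2=\sqrt8\,Z$ and $X_1=X_2/2+\sqrt2\,Z'$. The variables $Z,Z',X_3,\dots,X_p$ are independent standard Gaussians. Let $I+N$ be their sample covariance, and again put $\zeta=\sqrt{\log p/n}$. The range of $n$ gives $p^{-2/3}\le\zeta\le p^{-1/2}$.

Take disjoint sets $A,P\subseteq\{3,\dots,p\}$ of size $h=\lfloor(p-2)/2\rfloor$. Let $m=\lceil Mn/\sqrt p\rceil$ for a large constant $M$, so that $m=o(p)$. Fix sets $P_a\subseteq P$, $a\in A$, with

$$m/2\le|P_a|\le2m,\qquad|P_a\cap P_{a'}|\le2m^2/h\quad(a\ne a').$$

Such sets exist by Chernoff's inequality: include each element independently with probability $m/h$, and note that $m^2/h\ge\log^2p$.

We use the truthful split prior with $U=V\setminus A$ and

$$R_a=\{2\}\cup Q_a,\qquad Q_a=\{b\in P_a:\ N_{Z,b}N_{b,a}>0\}.$$

**The Regressions.** With probability tending to one, all entries of $N$ are $O(\zeta)$. By (F1) and a union bound, every principal submatrix of $N$ on a set $P_a\cup P_{a'}\cup\{Z,a,i\}$ also has norm $O(\sqrt{m/n})$. Note that $(m/n)^{3/2}\asymp p^{-3/4}=o(\zeta)$.

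Fix $a$, and write $R=\{Z\}\cup Q_a$ and $y=N_{R,a}$. The coefficient vector $\theta_a$ of $X_a$ on these variables satisfies

$$\theta_a=y-N_{R,R}\theta_a,\qquad\|\theta_a\|\le C\sqrt{m/n},\qquad\|\theta_a-y\|\le Cm/n.\tag{15}$$

Thus $N_{i,R}\theta_a=N_{i,R}y+o(\zeta)$ for every coordinate $i$.

Let $i\notin\{Z,a\}$. The set $R\setminus\{i\}$ and the corresponding entries of $y$ do not depend on column $i$. Given the other columns, $\sum_{b\in R\setminus\{i\}}N_{i,b}y_b$ is therefore a centered Gaussian variable, and the bounds above make its variance $O(1/n)$. The possible term $b=i$ is $O(\zeta^2)$. A union bound and (15) give

$$|N_{i,R}\theta_a|\le C\zeta\quad(i\notin\{Z,a\}),\qquad|\theta_{a,b}|\le C\zeta\quad(b\in Q_a).\tag{16}$$

For the coordinate $Z$, (15) gives instead

$$\theta_{a,Z}=-\sum_{b\in P_a}(N_{Z,b}N_{b,a})_++O(\zeta),$$

where, for large $p$, the implied constant does not depend on $M$. Given the columns $Z$ and $X_a$, the variables $n(N_{Z,b}N_{b,a})_+$ are independent and sub-exponential, with mean $1/\pi+o(1)$. By Bernstein's inequality, the sum is at least $m/(8n)$ for all $a$ with probability tending to one. For large $M$, this and (15) yield

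$$\frac M{16\sqrt p}\le|\theta_{a,Z}|\le\frac{CM}{\sqrt p}.\tag{17}$$

Fix $M$ large enough also for the last step of the proof. From now on, constants may depend on $M$.

**Identifying the Estimator.** By (16), (17) and the overlap bound, for $a\ne a'$,

$$|\langle\theta_a,\theta_{a'}\rangle|\le C(\zeta^2m^2+1)/p=o(\zeta).\tag{18}$$

The last equality uses $\zeta m^2/p\asymp n^{3/2}\sqrt{\log p}/p^2\to0$. Moreover, $|\theta_a^\top N\theta_{a'}|\le C(m/n)^{3/2}=o(\zeta)$. So (10) gives $|W(\widehat\Sigma)_{a,a'}-\widehat\Sigma_{a,a'}|\le C\zeta$.

For $b\in U\setminus R_a$, the difference $\widehat\Sigma_{a,b}-W(\widehat\Sigma)_{a,b}$ is the sample covariance of $X_b$ with the residual of $X_a$. For $b\ge3$ it equals $N_{b,a}-N_{b,R}\theta_a$, which is $O(\zeta)$ by (16). For $b=1$ the same bound holds, because the residual is orthogonal to $Z$ and (16) applies to $Z'$.

By (15) and (18), the Gram matrix of the vectors $\theta_a$ has absolute row sums at most $C(1+\zeta^2m^2)$. Hence

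$$\|K(\widehat\Sigma)\|\le C(n/p)\log p .$$

Now pass to a nearby $S$. We have $1+\|v_a(\widehat\Sigma)\|_1\le Cm/\sqrt n$, so by Lemma C.1(a) each $v_a$ moves by $O(p^{-3/4})$. The entries in (10) then move by $O(p^{-3/4}+\lambda_1m^2/n)=o(\zeta)$. The matrix with columns $v_a$ moves by $O(p^{-1/4})$ in Frobenius norm. Both hypotheses of Lemma C.1(b) therefore hold, and the estimator equals $K(S)$ for some nearby $S$.

**The First Removal.** Node 1 belongs to no $R_a$, so its score is $[(S_{U,U})^{-1}]_{1,1}=1/2+o(1)$. Every node $i\ge3$ has score at least $1/W_{i,i}=1/S_{i,i}=1-o(1)$. By (9) and (17), node 2 has score at least

$$(1-o(1))\sum_{a\in A}\frac{\theta_{a,Z}^2}8\ \ge\ (1-o(1))\frac{M^2}{4096},$$

which exceeds one for large $M$. Hence node 1 is removed first. Since $\eta_{1,2}=1$, the procedure reports $2\to1$. ∎
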